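\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title[Borel maps preserving exponential families]{Borel Maps Preserving
Natural Exponential Families: Affine Maps and Digit Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\F(f)$ be the natural exponential family generated by a probability
density $f$. Call it square integrable if its densities lie in $L^2$ for a
nonempty open set of parameters. We prove two results about Borel maps that
are not assumed to be injective.
(1) Suppose that $T:\R^m\to\R^n$, $m\le n$, carries a square integrable family
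$\F(f)$ into a family $\F(q)$, and that $\{q>0\}$ meets each of its translates
in a set of positive measure. Then $m=n$ and $T$ is affine a.e.\ on $\{f>0\}$.
When $\F(q)$ is square integrable, the condition on $\{q>0\}$ is also necessary
for this conclusion to hold for all such $f$ and $T$.
(2) Suppose that $\{f>0\}$ is bounded, or that it is convex and $\F(f)$ is
square integrable. Then every Borel map carrying $\F(f)$ into itself is either
affine or a shift of the digits of an expansion over a self-affine tile. On the
line, under these assumptions, a nonaffine map exists exactly when the family is
generated by Lebesgue measure on a self-affine tile.
\vskip0.1in
In particular, a Borel map of the $p\times p$ positive definite matrices that
preserves the Wishart family with $k>p$ degrees of freedom is a congruence a.e.
\vskip0.1in
\noindent{\it AMS Subject Classification\,\,\,} 62E10, 62H05, 28A80
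\end{abstract}

\maketitle

\section{Introduction and preliminaries}

Given two families $\mathcal P_1$ and $\mathcal P_2$ of probability measures,
which measurable maps send every member of $\mathcal P_1$ to a member of
$\mathcal P_2$? The question is due to Basu and Khatri \cite{bk}, and it has
been studied one family at a time. Normal laws are treated in \cite{bk} and by
Ghosh \cite{gh} and Mase \cite{ma}, and Cauchy laws by Letac \cite{le}. Nabeya
and Kariya \cite{nk} consider Borel automorphisms, for normal and for Wishart
laws. Parthasarathy \cite{pa} shows that a Borel automorphism of $\R^n$ is
affine as soon as it keeps $N(\theta,I)$ normal for $n+1$ affinely independent
means $\theta$.

The argument of \cite{pa} rests on the fact that a bijection preserves likelihood
ratios. A general Borel map replaces them by their conditional expectations, and
the argument breaks down. As \cite{pa} points out, following Linnik \cite{li} and
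Mase \cite{ma}, the conclusion then fails for every finite set of normal laws.
This leaves the question of what happens for a whole exponential family, and of
whether the answer has anything to do with normality.

We study the Basu--Khatri problem for arbitrary Borel maps when
$\mathcal P_1$ and $\mathcal P_2$ are natural exponential families with densities,
in two cases.
\begin{enumerate}
\item[(1)] $\mathcal P_1$ is square integrable and the dimension does not drop.
If the support of $\mathcal P_2$ overlaps all its translates, the map must be
affine. For square integrable $\mathcal P_2$ this condition is exact
(Theorem \ref{thm:first}). Nothing is assumed about the form or smoothness of
either density.
\item[(2)] $\mathcal P_1=\mathcal P_2$, and either the support is bounded or the
family is square integrable with a regular (for example, convex) support. We
find all the maps. The nonaffine ones are digit shifts over self-affine tiles,
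the simplest being $x\mapsto 2x \bmod 1$ for the truncated exponential laws
(Theorem \ref{thm:second}).
\end{enumerate}

The earlier work on general exponential families that is closest to ours takes
the map to be affine from the start. Barndorff-Nielsen and Koudou \cite{bnk}
determine when a linear projection of a natural exponential family is again such
a family, and the factorization in Proposition \ref{prop:factor} is the analogue
of theirs for Borel maps. Families invariant under groups of affine maps are
studied in \cite{ca,ik}. The independence of the digits of a truncated exponential
variable is classical; see Marsaglia \cite{mar}. For self-affine tiles we refer to
Lagarias and Wang \cite{lw}.

The main difficulty is to show that the induced map $\varphi$ of natural
parameters is affine, which is not always so (Remark \ref{rem:poisson}). We
continue $\varphi$ to complex parameters and apply Plancherel's theorem separately
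on the level sets of $\operatorname{Re}\varphi$. On almost every level set,
$\operatorname{Im}\varphi$ produces a measure with a gap in its spectrum. When the
gap is large this is incompatible with the dimension of the level set, unless
$\varphi$ is affine. The passage from a tiling identity to a spectral gap
(Lemma \ref{lem:gap}) is borrowed from work on Fuglede's conjecture \cite{ko,lm}.

\vskip0.1in
We now fix the notation. Vectors are columns, a prime denotes transposition, and
$|E|$ is the Lebesgue measure of a set $E$. For a probability density $f$ on
$\R^m$, let $P_\theta$ be the law with density proportional to $e^{\theta'x}f(x)$,
whenever this function is integrable. These laws form the family $\F(f)$. We
write $\Theta=\Theta(f)$ for the interior of the set of admissible $\theta$, and
call $E_f=\{f>0\}$ the {\it support}. The family is {\it generated} by a measure
$\mu$ if $f(x)\,dx$ is proportional to $e^{\beta'x}\mu(dx)$ for some $\beta$. It is
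{\it square integrable} if $e^{\theta'x}f(x)\in L^2$ for all $\theta$ in a nonempty
open subset of $\Theta$. This holds if some $P_\theta$, $\theta\in\Theta$, has a
bounded density.

A nonempty set $\Gamma\subset\Theta$ is {\it determining} if no nonzero real
analytic function on $\Theta$ vanishes on it. Every set of positive measure is
determining, and so are many countable sets. We say that a Borel map $T$
{\it carries} $\F(f)$ into $\F(q)$ if $P_\theta T^{-1}\in\F(q)$ for all $\theta$ in
some determining set. We shall see that this then holds for all $\theta\in\Theta$.
We call $T$ {\it affine} if it agrees with an affine map a.e.\ on $E_f$.

For a Borel set $E$ of positive measure put
\begin{gather*}
D(E)=\{d:\ |E\cap(E+d)|>0\},\\
B(E)=\{\ell:\ \ell'x \text{ is essentially bounded on } E\},\qquad
V(E)=B(E)^\perp .
\end{gather*}
The set $D(E)$ is a symmetric open neighbourhood of $0$, and equals $E-E$ when $E$
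is open. It is the whole space if $E$ contains arbitrarily large balls.

\section{Conditional Laplace transforms given a Borel map}

In this section and in the lemmas of the next, $T:\R^m\to\R^n$ carries $\F(f)$
into $\F(q)$, with determining set $\Gamma$. Replace $f$ by the density of one of
the laws $P_\theta$, $\theta\in\Gamma$, and $q$ by the density of its image. Then
$0\in\Theta$, and if $X$ has density $f$ then $Y=T(X)$ has density $q$. Let
$\sigma_y$ be the conditional law of $X$ given $Y=y$, and put
\[
\widehat\sigma_y(z)=\int e^{z'x}\sigma_y(dx),\qquad z\in\Omega=\Theta+i\R^m .
\]

\begin{proposition}\label{prop:factor}
There are holomorphic maps $h:\Omega\to\C$ and $\varphi:\Omega\to\C^n$, real on
$\Theta$, with $h(0)=1$ and $\varphi(0)=0$, such that for a.e.\ $y\in E_q$,
\begin{equation}\label{eq:factor}
\widehat\sigma_y(z)=h(z)\,e^{y'\varphi(z)}\qquad\text{for all } z\in\Omega .
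\end{equation}
\end{proposition}

\begin{proof}
For a.e.\ $y\in E_q$ the function $\widehat\sigma_y$ is finite at the rational
points of $\Theta$, and hence holomorphic on $\Omega$. The density of
$P_\theta T^{-1}$ is proportional to $\widehat\sigma_y(\theta)q(y)$. So for each
$\theta\in\Gamma$, $\log\widehat\sigma_y(\theta)$ is an affine function of $y$
a.e.\ on $E_q$. A countable dense subset of $\Gamma$ is still determining, so we
may take $\Gamma$ countable. All these statements then hold on one set $E_0$ of
full measure in $E_q$.

Choose affinely independent $y_0,\dots,y_n\in E_0$, and let $\lambda_j(y)$ be the
barycentric coordinates of $y$ with respect to them. For $y\in E_0$ the identity
\begin{equation}\label{eq:bary}
\log\widehat\sigma_y(\theta)=\sum_{j=0}^n\lambda_j(y)\log\widehat\sigma_{y_j}(\theta)
\end{equation}
holds on $\Gamma$, and therefore on $\Theta$. This is \eqref{eq:factor} on
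$\Theta$, with real analytic $h$ and $\varphi$.

Differentiating \eqref{eq:bary} gives an identity between logarithmic derivatives,
which persists between meromorphic functions on $\Omega$. Taking residues along an
irreducible complex hypersurface $H\subset\Omega$, we find that the orders of
vanishing satisfy
\[
\operatorname{ord}_H\widehat\sigma_y
=\sum_j\lambda_j(y)\operatorname{ord}_H\widehat\sigma_{y_j},\qquad y\in E_0 .
\]
An affine function that takes integer values on a set of positive measure is
constant. Hence $\operatorname{ord}_H\widehat\sigma_{y_j}$ does not depend on $j$.
Each quotient $\widehat\sigma_{y_j}/\widehat\sigma_{y_0}$ is thus holomorphic and
free of zeros on the convex set $\Omega$, and has a holomorphic logarithm extending
$(y_j-y_0)'\varphi$. This extends $\varphi$ to $\Omega$. Put
$h=\widehat\sigma_{y_0}e^{-y_0'\varphi}$. Then \eqref{eq:factor} follows by analytic
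continuation.
\end{proof}

For every $\theta\in\Theta$, therefore, $P_\theta T^{-1}$ has density proportional
to $e^{y'\varphi(\theta)}q(y)$. So any point $\theta\in\Theta$ may be taken as the
origin. This replaces $\varphi$ by $\varphi(\theta+\cdot)-\varphi(\theta)$ and leaves
the supports unchanged.

\begin{corollary}\label{cor:bounded}
For each $\ell\in B(E_f)$ there is $a\in B(E_q)$ such that
\[
\varphi(z+w\ell)=\varphi(z)+wa,\qquad z\in\Omega,\ w\in\C .
\]
In particular, $\varphi$ is linear if $E_f$ is bounded.
\end{corollary}

\begin{proof}
We have $\Theta+\R\ell=\Theta$. There is a constant $C$ such that, for
a.e.\ $y\in E_q$, \eqref{eq:factor} holds and $\sigma_y$ is carried by
$\{|\ell'x|\le C\}$. Let $y,y_0$ be two such points and let $\theta\in\Theta$. As
functions of $w$, $\widehat\sigma_y(\theta+w\ell)$ and
$\widehat\sigma_{y_0}(\theta+w\ell)$ are entire, of exponential type, and have the
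same zeros. By Hadamard's theorem $(y-y_0)'\varphi(\theta+w\ell)$ is affine in $w$.
Hence $\varphi(\theta+w\ell)=\varphi(\theta)+wa(\theta)$ with $a(\theta)\in\R^n$.

As $w\to+\infty$, $w^{-1}\log\widehat\sigma_y(\theta+w\ell)$ tends to the essential
supremum $s(y)$ of $\ell'x$ under $\sigma_y$. Thus
$(y-y_0)'a(\theta)=s(y)-s(y_0)$. The right side is independent of $\theta$ and
bounded by $2C$. So $a(\theta)$ is a constant vector in $B(E_q)$. The identity extends
from $\Theta$ to $\Omega$ by analytic continuation.
\end{proof}

\begin{corollary}\label{cor:linear}
Suppose $\varphi(z)=A'z$ for a real $m\times n$ matrix $A$. Then $A$ is injective
and $R=X-AY$ is independent of $Y$. If $m=n$, the law of $R$ is discrete, and any two
distinct atoms satisfy
\begin{equation}\label{eq:sep}
r_1-r_2\notin A\,D(E_q).
\end{equation}
\end{corollary}

\begin{proof}
By \eqref{eq:factor} the conditional Laplace transform of $R$ given $Y$ is $h$, which
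gives the independence. Since $T(AY+R)=Y$ almost surely, Fubini's theorem gives a set
$\mathcal R$, carrying the law of $R$, such that for each $r\in\mathcal R$,
\[
T(Ay+r)=y\quad\text{for a.e. } y\in E_q .
\]
Suppose $r_1,r_2\in\mathcal R$ and $r_1-r_2=Ad$ with $d\in D(E_q)$. For a.e.\ $y$ in
the nonnull set $E_q\cap(E_q-d)$ we get
\[
y=T(Ay+r_1)=T(A(y+d)+r_2)=y+d ,
\]
so $d=0$. The case $r_1=r_2$ shows that $A$ is injective, because $D(E_q)$ is a
neighbourhood of $0$. The case $r_1\ne r_2$ gives \eqref{eq:sep}. If $m=n$, then
$A\,D(E_q)$ is a neighbourhood of $0$, so $\mathcal R$ is countable.
\end{proof}

\section{The first characterization theorem}

Our first task is to find conditions under which $\varphi$ is linear. A positive
measure on $\R^n$ is {\it translation bounded} if the masses of all unit balls are
uniformly bounded. Such a measure is a tempered distribution. We use Wiener's theorem
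in the following form \cite[Theorem 9.3]{ru}: if $w\in L^1(\R^n)$,
$\psi\in L^\infty(\R^n)$ and $w*\psi=0$, then the Fourier transform of $\psi$ is
supported in the zero set of the Fourier transform of $w$.

\begin{lemma}\label{lem:gap}
Let $g\ge0$ be a bounded Borel function on $\R^n$ such that $G=\{g>0\}$ is bounded
and has positive measure. Put $w(\eta)=|\int e^{iy'\eta}g(y)\,dy|^2$. Let $M$ be a
positive measure such that $w*M$ is a.e.\ equal to a finite constant. Then $M$ is
translation bounded, and the Fourier transforms of the derivatives
$\partial_1M,\dots,\partial_nM$ vanish on $D(G)$.
\end{lemma}

\begin{proof}
The function $w$ is nonnegative, and is bounded below by a positive constant near $0$.
This gives the first assertion. Moreover $w$ is integrable, and its Fourier transform
at $d$ is a positive multiple of $\int g(y)g(y+d)\,dy$, which is positive on $D(G)$.
Let $\chi$ be the standard normal density. Then $\psi=(\partial_j\chi)*M$ is bounded,
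and $w*\psi=\partial_j\chi*(w*M)=0$. By Wiener's theorem the Fourier transform of
$\psi=\chi*\partial_jM$ vanishes on $D(G)$. The Fourier transform of $\chi$ has no
zeros, so the lemma follows.
\end{proof}

For $\xi\in\R^m$ write $\varphi(i\xi)=\zeta(\xi)+i\eta(\xi)$. The maps
$\zeta,\eta:\R^m\to\R^n$ are real analytic.

\begin{lemma}\label{lem:level}
Suppose $f\in L^2$. Then there are a point $a\in\R^n$ and a nonzero translation
bounded positive measure $M$ on $\R^n$ such that
\begin{enumerate}
\item[(i)] $M$ is carried by the set $\{\eta(\xi):\ \zeta(\xi)=a\}$;
\item[(ii)] the Fourier transforms of $\partial_1M,\dots,\partial_nM$ vanish on
$D(E_q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\it Step 1: subsets of $E_q$ that can be translated.} For a positive integer $k$
put $E_k=\{y:\ |y|\le k,\ q(y)\ge1/k\}$. Choose a countable set $J_k\subset\R^n$
containing $0$ and containing, for every nonzero $v\in\mathbb Q^n$, a sequence of
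positive multiples of $v$ that tends to $0$. Translation is continuous in $L^1$, so
the elements of $J_k$ can be taken so small that
$\sum_{t\in J_k}|E_k\setminus(E_k-t)|<1/k$. Put
\[
G_k=\bigcap_{t\in J_k}(E_k-t).
\]
Then $G_k+t\subset E_k$ for $t\in J_k$, and $|E_k\setminus G_k|<1/k$. The sets $E_k$
increase to $E_q$, so
\begin{equation}\label{eq:exhaust}
D(E_q)=\bigcup_k D(G_k),
\end{equation}
where we keep only those $k$ for which $|G_k|>0$.

\vskip0.05in
{\it Step 2: Plancherel's theorem.} Fix $k$ and put $\Phi_k(z)=\int_{G_k}e^{y'z}dy$
for $z\in\C^n$. For $t\in J_k$ and $\tau\in\R^n$ define
\[
u_{t,\tau}(x)=f(x)\,e^{-i\tau'T(x)}\,\frac{1_{G_k+t}(T(x))}{q(T(x))},
\]
with $0/0=0$. Since $|u_{t,\tau}|\le kf$, this function is in $L^1\cap L^2$.
Conditioning on $Y$ and using \eqref{eq:factor}, we get
\begin{align*}
\int e^{i\xi'x}u_{t,\tau}(x)\,dx
&=\int_{G_k+t}e^{-i\tau'y}\,\widehat\sigma_y(i\xi)\,dy\\
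&=h(i\xi)\,e^{t'(\varphi(i\xi)-i\tau)}\,\Phi_k(\varphi(i\xi)-i\tau).
\end{align*}
Let $\mu(d\xi)=|h(i\xi)|^2d\xi$. Plancherel's theorem gives
\begin{equation}\label{eq:planch}
\int e^{2t'\zeta(\xi)}\,|\Phi_k(\varphi(i\xi)-i\tau)|^2\,\mu(d\xi)
=(2\pi)^m\int|u_{t,\tau}(x)|^2dx .
\end{equation}
The right side is finite and {\it does not depend on $\tau$}. It is essential here
that $Y$ is a function of $X$.

\vskip0.05in
{\it Step 3: passing to a level set.} Let $N_\tau$ be the image under $\zeta$ of the
finite measure $|\Phi_k(\varphi(i\xi)-i\tau)|^2\mu(d\xi)$. By \eqref{eq:planch} the
Laplace transforms of $N_\tau$ and $N_0$ are finite and equal on $2J_k$. The convex
hull of $2J_k$ contains a ball about $0$, so both transforms are analytic in that
ball. By the choice of $J_k$ they agree on every diameter with a rational direction,
and hence on the ball. Therefore $N_\tau=N_0$ for all $\tau$.

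The measure $\mu$ is nonzero and $\sigma$-finite. By disintegrating an equivalent
probability measure over $\zeta$ we can write $\mu=\int\mu_a\,\kappa(da)$. Here $\kappa$
is a probability measure on $\R^n$ and, for $\kappa$-a.e.\ $a$, $\mu_a$ is a nonzero
measure carried by $\{\zeta=a\}$. Let $M_a$ be the image of $\mu_a$ under $\eta$. These
measures do not depend on $k$. The density of $N_\tau$ with respect to $\kappa$ is
\[
a\longmapsto\int|\Phi_k(a+i(s-\tau))|^2\,M_a(ds)=(w_{k,a}*M_a)(\tau),
\]
where $w_{k,a}$ is the even function $s\mapsto|\Phi_k(a+is)|^2$. Since $N_\tau=N_0$,
Fubini's theorem shows that for $\kappa$-a.e.\ $a$ the function $w_{k,a}*M_a$ is a.e.\
equal to a finite constant. Choose one $a$ for which this holds for every $k$ and for
which $\mu_a$ is as described above. Then $M=M_a$ is nonzero and satisfies (i).
Apply Lemma \ref{lem:gap} with $g(y)=e^{y'a}1_{G_k}(y)$. It shows that $M$ is
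translation bounded and, together with \eqref{eq:exhaust}, it gives (ii).
\end{proof}

\begin{lemma}\label{lem:linear}
Let $\F(f)$ be square integrable. Suppose there are a subspace $V\subset\R^n$ with
$\dim V\ge\dim V(E_f)$ and an $\varepsilon>0$ such that
\[
V+\{d:\ |d|<\varepsilon\}\subset D(E_q).
\]
Then $\varphi$ is linear.
\end{lemma}

\begin{proof}
Assume first that $f\in L^2$. We claim that $\zeta\equiv0$. Suppose not, and take $a$
and $M$ from Lemma \ref{lem:level}. Let $\Pi$ be the orthogonal projection onto $V$, and
consider the $\sigma$-compact set
\[
C=\{\Pi\eta(\xi):\ \zeta(\xi)=a\}\subset V .
\]
Since $V\subset D(E_q)$, we have $B(E_q)\subset V^\perp$. By Corollary
\ref{cor:bounded}, neither $\zeta(\xi)$ nor $\Pi\eta(\xi)$ changes when an element of
$B(E_f)$ is added to $\xi$. So $\zeta$ is not constant on $V(E_f)$, and $C$ is the image
under $\Pi\eta$ of the set $\{\xi\in V(E_f):\zeta(\xi)=a\}$. This set is Lebesgue null in
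$V(E_f)$, because $\zeta$ is analytic. A smooth map into a space of at least the same
dimension sends null sets to null sets. Thus $C$ is null in $V$, and $C+V^\perp$ is null
in $\R^n$.

Let $\rho$ be a probability measure on $V^\perp$ with a Schwartz density whose Fourier
transform is supported in the ball of radius $\varepsilon/2$ in $V^\perp$. If $V=\R^n$,
take the unit mass at $0$. As a measure on $\R^n$, $\rho$ has a smooth Fourier transform,
with bounded derivatives, whose support lies in $D(E_q)$. By Lemma \ref{lem:level}(ii),
$\partial_j(M*\rho)=0$ for every $j$. Hence the nonzero measure $M*\rho$ is a multiple of
Lebesgue measure. But it is carried by the null set $C+V^\perp$. This contradiction
proves the claim.

In general, apply the claim with the origin moved to any $\theta\in\Theta$ for which
$P_\theta$ has a square integrable density. We obtain
\[
\operatorname{Re}\varphi(\theta+i\xi)=\varphi(\theta),\qquad \xi\in\R^m ,
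\]
for all $\theta$ in a nonempty open set. The terms of second order in $\xi$ show that
all second derivatives of $\varphi$ vanish on that set. As $\varphi$ is analytic and
$\varphi(0)=0$, it is linear.
\end{proof}

\begin{theorem}\label{thm:first}
Let $q$ be a probability density on $\R^n$.
\begin{enumerate}
\item[(i)] Suppose $D(E_q)=\R^n$. Let $\F(f)$ be a square integrable family on $\R^m$
with $m\le n$, and let the Borel map $T$ carry $\F(f)$ into $\F(q)$. Then $m=n$, and
$T$ agrees a.e.\ on $E_f$ with an invertible affine map.
\item[(ii)] Suppose $D(E_q)\ne\R^n$ and $\F(q)$ is square integrable. Then some square
integrable family on $\R^n$ is carried into $\F(q)$ by a nonaffine Borel map.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Lemma \ref{lem:linear} with $V=\R^n$ gives $\varphi(z)=A'z$. By Corollary
\ref{cor:linear} the map $A:\R^n\to\R^m$ is injective, so $m=n$. Now
$A\,D(E_q)=\R^n$, and \eqref{eq:sep} leaves $R$ with a single atom $r$. Thus
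$T(x)=A^{-1}(x-r)$ a.e.\ on $E_f$.

(ii) Choose $d\notin D(E_q)$ and put $f(x)=\frac12(q(x)+q(x-d))$. The family $\F(f)$ is
square integrable, and the sets $E_q$ and $E_q+d$ are disjoint up to a null set. Let
$T(x)=x$ on $E_q$ and $T(x)=x-d$ elsewhere. Then $T$ is not affine, and $P_\theta T^{-1}$
has density proportional to $e^{\theta'y}q(y)$.
\end{proof}

On the line, part (i) applies to every target whose support contains a half-line. The
source may be, for instance, a normal, inverse Gaussian or hyperbolic secant family, or a
gamma family of shape greater than $1/2$. The next corollary treats Wishart laws without
any assumption of bijectivity. We write $\mathcal S_+(p)$ for the cone of real positive
definite $p\times p$ matrices, and $W_p(k,\Sigma)$ for the Wishart law with $k$ degrees of
freedom.

\begin{corollary}\label{cor:wishart}
Let $k>p$ and $p_1\ge p$, and let $T:\mathcal S_+(p)\to\mathcal S_+(p_1)$ be a Borel map.
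Suppose that, for every $\Sigma$ in a set of positive Lebesgue measure,
$W_p(k,\Sigma)T^{-1}$ is a nonsingular Wishart law whose number of degrees of freedom
belongs to a fixed countable set. Then $p_1=p$ and $T(W)=CWC'$ a.e.\ for some nonsingular
matrix $C$.
\end{corollary}

\begin{proof}
The laws $W_p(k,\Sigma)$ form the natural exponential family generated by
$(\det W)^{(k-p-1)/2}dW$ on $\mathcal S_+(p)$, with parameter $-\frac12\Sigma^{-1}$. It is
square integrable because $k-p-1>-1$. A set that is not determining is Lebesgue null, so
the degrees of freedom of the image are constant on some determining set. The cone
$\mathcal S_+(p_1)$ contains arbitrarily large balls, so Theorem \ref{thm:first}(i)
applies. Thus $p_1=p$, and $T$ agrees a.e.\ with an invertible affine map. This map sends
the open cone onto itself up to a null set, and therefore exactly. It fixes the vertex, so
it is linear. The linear automorphisms of $\mathcal S_+(p)$ are the maps $W\mapsto CWC'$
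with $C$ nonsingular (see \cite{fk}).
\end{proof}

\begin{remark}
A finite set of parameters cannot replace the determining set. Given finitely many laws
with densities, repeated bisection by Lyapunov's convexity theorem produces a statistic
that is uniform on $(0,1)$ under each of them. A suitable function of it has density $q$.
For normal laws this is the observation of Mase recalled in \cite[Remark 3.3]{pa}.

The condition $m\le n$ is also needed. The minimum of two independent exponential variables
is exponential whatever their rates.
\end{remark}

\begin{remark}\label{rem:poisson}
Without a condition on the supports, $\varphi$ need not be linear. Let $Y$ be uniform on
$(0,1)$, let $N$ be Poisson with mean $Y$ given $Y$, and put $X=Y+N$. Then $X$ has a bounded
density, $Y$ is its fractional part, and $\varphi(z)=z+e^z-1$.

Theorem \ref{thm:first}(i) fails if the source may be generated by an arbitrary measure. Let
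$Y$ be standard exponential. Given $Y$, let $N_1,N_2,\dots$ be independent Poisson variables
with means $jY$, and put $X=\sum_j2^{-j^2}N_j$. Almost surely $N_j/j\to Y$. Hence, for all
large $j$, $N_j$ is the residue of $\lfloor2^{j^2}X\rfloor$ modulo $2^{2j-1}$. So $Y=T(X)$ for
a Borel map $T$, which is not affine since $X$ is not a function of $Y$. Nevertheless
\eqref{eq:factor} holds with $h=1$ and $\varphi(z)=\sum_j j\,(\exp(2^{-j^2}z)-1)$. Thus $T(X)$
is exponential under every exponential tilt of the law of $X$.
\end{remark}

\section{The second characterization theorem}

We turn to maps that carry a family into itself. Call a set $E$ of positive measure
{\it regular} if
\[
D(E)+V(E)=D(E).
\]
Bounded sets are regular, since $V(E)=\{0\}$ for them. So are sets with $D(E)=\R^n$. Convex
sets are regular too. Indeed $D(E)$ is then open, convex and symmetric, and such a set is
invariant under translation by every vector annihilated by the linear forms bounded on it.

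We first describe the maps that will occur. A {\it digit system} in $\R^n$ consists of a
nonsingular matrix $A$, an $A$-invariant subspace $K$, and a finite set $\Delta\subset\R^n$
containing $0$. We write $\pi:\R^n\to\R^n/K$ for the quotient map, $A_1$ for the map induced
by $A$ on $\R^n/K$, and $N$ for the cardinality of $\Delta$. Two conditions are required.
\begin{enumerate}
\item[(a)] $A_1^j\to0$, $N|\det A_1|=1$, and the compact set
\[
Z=\Big\{\sum_{j\ge0}A_1^j\pi d_j:\ d_j\in\Delta\Big\}
\]
has positive Lebesgue measure in $\R^n/K$.
\item[(b)] $A^jd\to0$ for every $d\in\Delta$.
\end{enumerate}
We allow the trivial case $K=\R^n$, $\Delta=\{0\}$. Otherwise $N\ge2$, and a set $Z$ as in
(a), or any translate of it, is called a {\it self-affine tile} \cite{lw}.

For every $J$, the $N^J$ strings of $J$ digits give $N^J$ translates of $A_1^JZ$ whose union
is $Z$. Each has measure $N^{-J}|Z|$, so they are disjoint up to null sets. Hence (a) alone
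implies that a.e.\ point of $Z$ has a unique digit sequence $(d_j)$, and that the digits are
independent and uniform on $\Delta$ under normalized Lebesgue measure on $Z$. By (b), the
series $\sum_jA^jd_j$ converges geometrically in $\R^n$. Let $\lambda$ be its law when the
digits are independent and uniform.

Let now $\alpha(u)=A^{-1}(u-b)$ with $b\in\R^n$, and let $\nu$ be a nonzero Radon measure on a
coset of $K$ such that
\begin{enumerate}
\item[(c)] $\nu\alpha^{-1}$ is proportional to $e^{c'u}\nu(du)$, for a vector $c$ orthogonal
to all $A^jd$ with $j\ge0$ and $d\in\Delta$.
\end{enumerate}
For $(\nu*\lambda)$-a.e.\ point $x=u+\sum_jA^jd_j$, the projection $\pi x$ determines the
digits, and so $x$ determines $u$. We can therefore define the {\it digit shift}
\begin{equation}\label{eq:shift}
T\Big(u+\sum_{j\ge0}A^jd_j\Big)=\alpha(u)+\sum_{j\ge0}A^jd_{j+1}.
\end{equation}
Equivalently, $T(x)=A^{-1}(x-b-d_0)$. It is affine if and only if $N=1$.

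\begin{lemma}\label{lem:converse}
The digit shift \eqref{eq:shift} maps the natural exponential family generated by
$\nu*\lambda$ into itself.
\end{lemma}

\begin{proof}
Under the law proportional to $e^{\theta'x}(\nu*\lambda)(dx)$, the variables
$u,d_0,d_1,\dots$ are independent. The law of $u$ is proportional to $e^{\theta'u}\nu(du)$, and
$d_j$ takes the value $d$ with probability proportional to $\exp(\theta'A^jd)$. Put
$\psi=A'\theta+c$. By (c), the law of $\alpha(u)$ is proportional to $e^{\psi'u}\nu(du)$, and
$\theta'A^{j+1}d=\psi'A^jd$. So the right side of \eqref{eq:shift} has the law with parameter
$\psi$.
\end{proof}

In the next two lemmas $T$ carries $\F(f)$ into itself, $E=E_f\subset\R^n$ is regular, and
$\varphi(z)=A'z$. With the normalization of Section 2, $P_0T^{-1}=P_\gamma$ for some $\gamma$.
By Corollary \ref{cor:linear}, $A$ is nonsingular and $R=X-AT(X)$ is discrete. Fix an atom
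$b$ of $R$. Write the set of all atoms as $b+\Delta$, and put $p_d=P_0(R=b+d)$. Let
$X_j=T^j(X)$, and define the digits $d_j=d_j(X)\in\Delta$ by $X_j=AX_{j+1}+b+d_j$. Then
\begin{equation}\label{eq:expand}
X=\sum_{j<J}A^j(b+d_j)+A^JX_J .
\end{equation}
Since $e^{\theta'X}=e^{\theta'AT(X)}e^{\theta'R}$, the variables $T(X)$ and $R$ remain
independent under every $P_\theta\in\F(f)$, and $T(X)$ then has law $P_{A'\theta+\gamma}$. By
induction, $d_0,\dots,d_{J-1},X_J$ are independent under $P_\theta$, and
\begin{equation}\label{eq:digitlaw}
P_\theta(d_j=d)\ \propto\ p_d\,e^{\theta_j'd},\qquad\text{where}\quad
\theta_j=(A')^j\theta+\sum_{i<j}(A')^i\gamma .
\end{equation}

\begin{lemma}\label{lem:tile}
The set $\Delta$ is finite. There is an $A$-invariant subspace $K$ such that {\rm(a)} holds
and, almost surely,
\begin{equation}\label{eq:piX}
\pi X=\sum_{j\ge0}A_1^j\pi b+\sum_{j\ge0}A_1^j\pi d_j .
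\end{equation}
\end{lemma}

\begin{proof}
Let $V=V(E)$. Up to a null set $AE+b\subset E$. So $A'$ maps $B(E)$ into itself, and $AV=V$.
If $V=\R^n$, then $D(E)=\R^n$ by regularity and $\Delta=\{0\}$ by \eqref{eq:sep}, and we take
$K=\R^n$. Otherwise, let a bar denote passage to $W=\R^n/V$, and let $F$ be the support of the
density of $\bar X$. Up to a null set, $F$ is bounded and is the same for all members of the
family. The independence of $T(X)$ and $R$ gives
\begin{equation}\label{eq:union}
F=\bigcup_{d\in\Delta}(\bar AF+\bar b+\bar d)\quad\text{up to a null set}.
\end{equation}

We claim that these sets are disjoint up to null sets. If $\bar e\in D(F)$, Fubini's theorem
gives $\int_V|E\cap(E+e+v)|\,dv>0$. Hence $e\in D(E)+V=D(E)$. An overlap in \eqref{eq:union}
would therefore put the difference of two distinct atoms in $A\,D(E)$, contrary to
\eqref{eq:sep}. Since $0<|F|<\infty$, it follows that $\Delta$ is finite and
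$N|\det\bar A|=1$.

By \eqref{eq:union}, $\bar A$ maps $D(F)$ into itself. This set is a bounded neighbourhood of
$0$, so the powers of $\bar A$ are bounded. Consequently $W=W_0\oplus W_1$ with
$\bar A$-invariant summands, where $\bar A^j\to0$ on $W_1$ and $\bar A$ preserves a Euclidean
norm $\|\cdot\|$ on $W_0$. Let $K$ be the inverse image of $W_0$ in $\R^n$. Then $A_1$ is
similar to the restriction of $\bar A$ to $W_1$. So $A_1^j\to0$ and $N|\det A_1|=1$.

The variables $\pi X_J$ are uniformly bounded, so \eqref{eq:expand} gives \eqref{eq:piX}. If
$K=\R^n$, then $N=1$ and we are in the trivial case. Otherwise $\pi X$ has a density and lies in
a translate of $Z$, so $Z$ has positive measure.
\end{proof}

\begin{lemma}\label{lem:digits}
Condition {\rm(b)} holds. Let $L=\{x:\ A^jx\to0\}$, and choose $\beta\in\R^n$ such that
\[
\beta'x=-\gamma'\sum_{i\ge0}A^ix,\qquad x\in L .
\]
Then $P_0(d_j=d)$ is proportional to $\exp(\beta'A^jd)$, $d\in\Delta$, for every $j$.
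\end{lemma}

\begin{proof}
We may assume $N\ge2$. Under $P_\theta$ the variable $\pi X$ has a density. By \eqref{eq:piX}
and the a.e.\ uniqueness of digit sequences in $Z$, the law of $(d_j)_{j\ge0}$ is absolutely
continuous with respect to the uniform product measure. Its density can be approximated in
$L^1$ by functions of finitely many coordinates. Hence the law of $d_j$ tends to the uniform law
on $\Delta$ as $j\to\infty$. Since $0\in\Delta$, \eqref{eq:digitlaw} gives
\begin{equation}\label{eq:limit}
\theta'A^jd+\gamma'\sum_{i<j}A^id\ \longrightarrow\ \log(p_0/p_d),
\qquad\theta\in\Theta,\ d\in\Delta .
\end{equation}
Subtracting the case $\theta=0$, we find $\theta'A^jd\to0$ for all $\theta$ in the open set
$\Theta$. This proves (b).

For $\theta=0$ we now have $\theta_j'd=\beta'A^jd-\beta'd$. So \eqref{eq:limit} says that
$p_d=p_0e^{\beta'd}$. Substituting in \eqref{eq:digitlaw} completes the proof.
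\end{proof}

\begin{theorem}\label{thm:second}
Let $f$ be a probability density on $\R^n$. Suppose either that $E_f$ is bounded, or that $E_f$
is regular (for example, convex) and $\F(f)$ is square integrable. A Borel map
$T:\R^n\to\R^n$ carries $\F(f)$ into itself if and only if there are a digit system
$(A,K,\Delta)$, a vector $b$ and a measure $\nu$ satisfying {\rm(c)} such that
\begin{enumerate}
\item[(i)] $\F(f)$ is generated by $\nu*\lambda$;
\item[(ii)] $T$ agrees a.e.\ on $E_f$ with the digit shift \eqref{eq:shift}.
\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency is Lemma \ref{lem:converse}. Suppose that $T$ carries $\F(f)$ into itself. Then
$\varphi$ is linear. This follows from Corollary \ref{cor:bounded} in the bounded case, and from
Lemma \ref{lem:linear} with $V=V(E_f)$ in the other. Lemmas \ref{lem:tile} and
\ref{lem:digits} provide a digit system. Put
\[
S(x)=\sum_{j\ge0}A^jd_j(x),\qquad U(x)=x-S(x).
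\]
By \eqref{eq:piX}, $U(X)$ lies in a fixed coset of $K$. From $x=AT(x)+b+d_0(x)$ and
$S(x)=d_0(x)+AS(T(x))$ we obtain
\begin{equation}\label{eq:U}
U(T(x))=\alpha(U(x))\quad\text{a.e.\ on } E_f .
\end{equation}
Thus $U(X)=\alpha^{-J}(U(X_J))$ is independent of $(d_0,\dots,d_{J-1})$ for every $J$. It is
therefore independent of $S(X)$.

By Lemma \ref{lem:digits}, the law of $S(X)$ under $P_0$ is proportional to
$e^{\beta's}\lambda(ds)$. Define $\nu$ by requiring that the law of $U(X)$ under $P_0$ be
$e^{\beta'u}\nu(du)$. Then $P_0$ is proportional to $e^{\beta'x}(\nu*\lambda)(dx)$, which is (i).
Assertion (ii) follows from \eqref{eq:U} and $d_j(T(x))=d_{j+1}(x)$.

It remains to check (c). Under $P_0$ the variable $T(X)$ has law $P_\gamma$, so the law of
$U(T(X))$ is proportional to $e^{(\beta+\gamma)'u}\nu(du)$. The law of $\alpha(U(X))$ is
proportional to $e^{\beta'Au}\,\nu\alpha^{-1}(du)$. By \eqref{eq:U} these laws coincide. Hence
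$\nu\alpha^{-1}$ is proportional to $e^{c'u}\nu(du)$ with $c=\gamma+\beta-A'\beta$. For $x\in L$
the definition of $\beta$ gives $\beta'(x-Ax)=-\gamma'x$, that is, $c'x=0$. Every $A^jd$ lies in
$L$, so (c) holds.
\end{proof}

\begin{corollary}\label{cor:line}
Let $f$ be a density on $\R$ satisfying the assumptions of Theorem \ref{thm:second}. A nonaffine
Borel map carries $\F(f)$ into itself if and only if $\F(f)$ is generated by Lebesgue measure on a
self-affine tile. If $E_f$ is an interval, this happens only for the truncated exponential laws on
a bounded interval. When that interval is $(0,1)$, the nonaffine maps are exactly
\[
T(x)=\pm Nx \bmod 1\quad\text{a.e.},\qquad N=2,3,\dots
\]
\end{corollary}

\begin{proof}
If $N\ge2$ then $K=\{0\}$. So $\nu$ is a point mass and $\lambda$ is normalized Lebesgue measure on
$Z$. Conversely, the translate $Z+x_0$ is obtained by taking for $\nu$ the unit mass at $x_0$, with
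$b=(1-A)x_0$ and $c=0$. If $E_f=(0,1)$, this interval is covered up to a null set by $N$ translates
of $AE_f$, where $|A|=1/N$. These must be the intervals $(j/N,(j+1)/N)$, and $T$ maps each of them
onto $(0,1)$ with slope $A^{-1}=\pm N$. Each such map is a digit shift.
\end{proof}

\begin{remark}
In higher dimensions the digits may have components along $K$. For $0<a<1$ let
$A=\operatorname{diag}(\frac12,a)$, let $K$ be the second coordinate axis, and let
$\Delta=\{0,(\frac12,1)'\}$. Take $b=0$, and let $\nu$ be Lebesgue measure on the positive half of
$K$. Then $\nu*\lambda$ is Lebesgue measure on the region above the graph of the function
\[
\sum_{j\ge0}2^{-j-1}\epsilon_j\longmapsto\sum_{j\ge0}a^j\epsilon_j,
\qquad\epsilon_j\in\{0,1\}.
\]
This region is regular. For $a\ne\frac12$ the function jumps at every dyadic rational in $(0,1)$.
\end{remark}

\begin{remark}
Two questions are not settled here. The first is whether square integrability can be weakened to
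the existence of a density in Theorems \ref{thm:first} and \ref{thm:second}. Our proof does not
cover gamma sources of shape at most $1/2$, or Wishart sources with $p-1<k\le p$. The second is
whether Theorem \ref{thm:second} holds for unbounded supports that are not regular.
\end{remark}

\begin{thebibliography}{99}

\bibitem{bnk} Barndorff-Nielsen O. E. and Koudou A. E., {\it Cuts in natural
exponential families,} Theory Probab. Appl. {\bf 40} (1995), no.~2.

\bibitem{bk} Basu D. and Khatri C. G., {\it On some characterizations of
statistics,} Sankhy\=a Ser. A {\bf 31} (1969) 199--208.

\bibitem{ca} Casalis M., {\it Familles exponentielles naturelles sur $\R^d$
invariantes par un groupe,} Internat. Statist. Rev. {\bf 59} (1991) 241--262.

\bibitem{fk} Faraut J. and Kor\'anyi A., {\it Analysis on Symmetric Cones}
(Oxford University Press) (1994).

\bibitem{gh} Ghosh J. K., {\it Only linear transformations preserve normality,}
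Sankhy\=a Ser. A {\bf 31} (1969) 309--312.

\bibitem{ik} Ishi H. and Ko{\l}odziejek B., {\it Characterization of the Riesz
exponential family on homogeneous cones,} arXiv:1605.03896.

\bibitem{ko} Kolountzakis M. N., {\it Non-symmetric convex domains have no basis of
exponentials,} Illinois J. Math. {\bf 44} (2000) 542--550.

\bibitem{lw} Lagarias J. C. and Wang Y., {\it Self-affine tiles in $\R^n$,}
Adv. Math. {\bf 121} (1996) 21--49.

\bibitem{le} Letac G., {\it Which functions preserve Cauchy laws?}
Proc. Amer. Math. Soc. {\bf 67} (1977) 277--286.

\bibitem{lm} Lev N. and Matolcsi M., {\it The Fuglede conjecture for convex domains
is true in all dimensions,} Acta Math. {\bf 228} (2022) 385--420.

\bibitem{li} Linnik Yu. V., {\it Statistical Problems with Nuisance Parameters}
(American Mathematical Society) (1968).

\bibitem{mar} Marsaglia G., {\it Random variables with independent binary digits,}
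Ann. Math. Statist. {\bf 42} (1971) 1922--1929.

\bibitem{ma} Mase S., {\it Some theorems on normality preserving transformations,}
Sankhy\=a Ser. A {\bf 39} (1977) 186--190.

\bibitem{nk} Nabeya S. and Kariya T., {\it Transformations preserving normality and
Wishart-ness,} J. Multivariate Anal. {\bf 20} (1986) 251--264.

\bibitem{pa} Parthasarathy K. R., {\it Two remarks on normality preserving Borel
automorphisms of $\R^n$,} arXiv:1111.4804.

\bibitem{ru} Rudin W., {\it Functional Analysis,} second edition (McGraw-Hill) (1991).

\end{thebibliography}
\end{document}
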